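# The Kantorovich Constant Limits One-Round Distributed Tests of a Mean Vector under Unequal Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian data with a common mean $\mu\in\mathbb R^p$ are held by $k$ machines, and each machine sends one message to a hub that tests $\mu=\mu_0$. Du and Zhao (2021) showed that sending local Hotelling statistics in place of $p\times p$ matrices lowers the efficiency to order $k^{-1/2}$. We study how much of this loss can be recovered when each machine has its own unknown covariance matrix, with eigenvalues in $[1,\kappa]$. Let $\kappa$ be fixed and $p\to\infty$. If $k\to\infty$, no test that uses $o(p^2)$ bits in total has worst-case efficiency above the Kantorovich constant $\rho_\kappa=4\sqrt\kappa/(1+\sqrt\kappa)^2$. If $k$ is fixed, no such test exceeds $k^{-1/2}+\rho_\kappa$. Suppose in addition that the local sample size is of larger order than $p$ and that $\log k=o(p)$. Then one quantized vector per machine attains $\rho_\kappa$, and efficiency one is attained once the total communication is also of larger order than $p^2$. Moreover, for fixed $k$ and $\kappa\to\infty$, the one-sided test of Du and Zhao is asymptotically minimax, constant included, among all one-round tests with $o(p^2)$ bits.

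**Key words:** mean test, divide and conquer, communication lower bound, unequal covariances, power function.

## 1. Introduction

When data are stored on many machines, a common strategy is to let each machine send one summary to a hub. Short summaries save communication but may cost power. To judge a particular method, one needs to know how much power any method could have with the same resources.

We consider the problem
$$H_0:\mu=\mu_0\quad\text{versus}\quad H_1:\mu\ne\mu_0 \tag{1.1}$$
for $n$ Gaussian observations in $\mathbb R^p$, with $m=n/k$ of them on each of $k$ machines. Du and Zhao (2021) compared two procedures. The centralized Hotelling test collects $k$ matrices of size $p\times p$, while their distributed test collects only the $k$ local Hotelling statistics. They found a relative efficiency of order $k^{-1/2}$ and interpreted it as a fundamental tradeoff, but did not prove a bound for other tests.

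Such bounds are known when all machines have the identity covariance. Following Acharya et al. (2020) and Szabó et al. (2022), Szabó et al. (2023a) proved that, with $b$ bits per machine and shared randomness, the detection boundary is
$$n|\mu-\mu_0|^2\asymp\sqrt p\,\min\Big\{\sqrt k,\sqrt{p/\min(b,p)}\Big\}.$$
Szabó et al. (2023b) treated real-valued summaries. Canonne and Nimitt (2026) gave protocols for unequal sample sizes and budgets, again with identity covariance. In this model, order $p$ bits per machine already give the centralized rate. Hence these results give no reason to transmit a matrix.

The statistic of Du and Zhao has a property that this model does not use. Its null distribution is unchanged when every machine has a different covariance matrix, as happens when sites use different instruments. We show that in this setting, matching the centralized test in one round does require order $p^2$ bits, and we find the exact loss below that level when $k\to\infty$. Let all covariances have eigenvalues in $[1,\kappa]$, and put
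$$\rho_\kappa=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$
Our main result applies to every one-round test with $kb=o(p^2)$, for fixed $\kappa$ and $p\to\infty$. The worst-case efficiency is at most $\rho_\kappa$ if $k\to\infty$, and at most $k^{-1/2}+\rho_\kappa$ if $k$ is fixed. When $p/m\to0$ and $\log k=o(p)$, we obtain the following exact values.

| Regime | Communication | Minimax efficiency |
|---|---|---|
| $k\to\infty$, $\kappa$ fixed | $b\gg p$ and $kb\ll p^2$ | $\rho_\kappa$ |
| any $k$, $\kappa$ fixed | $b\gg p$ and $kb\gg p^2$ | $1$ |
| $k$ fixed, $\kappa\to\infty$ | $1\ll b\ll p^2$ | $k^{-1/2}$ |

In the last row, no test improves on one scalar per machine.

Quadratic communication or memory bounds are known for other tasks, including one-round optimization (Arjevani and Shamir, 2015), finding approximate null vectors (Dagan et al., 2019), and streaming detection of a non-Gaussian direction (Pensia et al., 2026). They do not give a limiting power function. Our proof borrows four ideas:

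- Spherical harmonics and hypercontractivity were used for communication bounds by Klartag and Regev (2011); see also Wang (2026).
- Truncating a posterior density appears in Garg et al. (2018) and Pensia et al. (2026).
- Averages over random subspaces are bounded through the Blaschke–Petkantschin formula, as in Drury (1984).
- A sharp second moment identifies a likelihood ratio, as in small subgraph conditioning (Janson, 1995).

Section 2 defines the model and constructs the tests. Section 3 states the lower bound and describes the example behind it. Section 4 discusses what remains open, and Section 5 contains the proofs.

## 2. Mean Test with Unequal Covariances in Distributed Frameworks

### 2.1 The model and the centralized benchmark

Machine $l$ holds $m=n/k$ independent observations from $N_p(\mu,\Sigma_l)$, and the machines are independent. Let
$$\Theta_\kappa=\{(\mu,\Sigma_1,\dots,\Sigma_k):\ I\preceq\Sigma_l\preceq\kappa I\text{ for all }l\},\qquad
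\Delta=\frac1k\sum_{l=1}^k(\mu-\mu_0)^\top\Sigma_l^{-1}(\mu-\mu_0).$$
All limits are taken as $p\to\infty$, with $m,k,b$ depending on $p$. We write $x\ll y$ for $x/y\to0$. The level $\alpha\in(0,1)$ is fixed, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. A sequence of parameters is called *$h$-local* if $n\Delta/\sqrt{2p}\to h$.

In a *$b$-bit test*, each machine sends an element of $\{0,1\}^b$. The message is an arbitrary measurable function of the machine's data and of a random seed shared by all parties. The hub decides from the messages and the seed.

With all data and known covariances, the precision-weighted mean gives a $\chi^2_p(n\Delta)$ statistic. Its power tends to $\Phi(h-z_{1-\alpha})$ along $h$-local sequences. No test has larger worst-case power, since for $\Sigma_l=I$ this is the most powerful test against a uniform prior on a sphere.

Accordingly, a sequence of tests has *efficiency at least $e$* over $\Theta_\kappa$ if two conditions hold:

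- its maximal type I error over $\Theta_\kappa$ is at most $\alpha+o(1)$;
- for each $h>0$, its power along every $h$-local sequence in $\Theta_\kappa$ is at least $\Phi(eh-z_{1-\alpha})-o(1)$.

Such a test does as well as the centralized test with $en$ observations. The *minimax efficiency* $e^*$ is the supremum of these $e$ over sequences of $b$-bit tests.

### 2.2 Extending the distributed Hotelling test

Let $\bar X_l$ and $\hat\Sigma_l$ be the local sample mean and sample covariance, the latter with divisor $m$. Let $T_l^2=(m-1)(\bar X_l-\mu_0)^\top\hat\Sigma_l^{-1}(\bar X_l-\mu_0)$. When $p/m\to0$, the one-sided version of the test of Du and Zhao rejects if
$$\frac1{\sqrt k}\sum_{l=1}^k\widetilde T_l>z_{1-\alpha},\qquad
\widetilde T_l=\frac1{\sqrt{2p}}\Big\{T_l^2-\frac{(m-1)p}{m-p-2}\Big\}. \tag{2.1}$$

The next two tests use inner products between different machines. Their diagonal terms are removed, as in Chen and Qin (2010). Both use a mesh $\delta\to0$. For a vector $v$, the rounded vector $\tilde v$ is obtained by moving each coordinate to a neighbouring point of $\delta\mathbb Z$, independently and without bias. If the result is longer than $3\sqrt p$, it is replaced by zero. By a volume comparison, $\tilde v$ can be sent with $p\log_2(C/\delta)$ bits.

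**Algorithm 1 (whitened test and weighted test).**

1. Machine $l$ sends $\tilde v_l$, where $v_l=\sqrt m\,R_l(\bar X_l-\mu_0)$. The whitened test uses the symmetric root $R_l=\hat\Sigma_l^{-1/2}$. The weighted test uses $R_l=\hat\Sigma_l^{-1}$.
2. For the weighted test only, machine $l$ also draws $J=\lceil p/(k\sqrt\delta)\rceil$ independent vectors $g_{li}\sim N(0,\hat\Sigma_l^{-1})$ and sends the $\tilde g_{li}$.
3. The hub sets $\Omega=I/k$ for the whitened test, and $\Omega=(J^{-1}\sum_{l,i}\tilde g_{li}\tilde g_{li}^\top)^{-1}$ for the weighted test. It rejects if
$$W=\frac1{\sqrt{2p}}\sum_{l\ne l'}\tilde v_l^\top\Omega\,\tilde v_{l'}>z_{1-\alpha}.$$

If $k$ does not tend to infinity, each machine first divides its data and its budget among a slowly growing number of virtual machines.

### 2.3 The power of the distributed tests

We use the following condition.

**(A1)** $p/m\to0$ and $\log k=o(p)$.

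**Theorem 1.** *Assume (A1).*

1. *If $k$ is fixed and $b\to\infty$, a $b$-bit version of (2.1) has efficiency at least $k^{-1/2}$, for arbitrary positive definite $\Sigma_l$.*
2. *If $\kappa$ is fixed and $b\gg p$, the whitened test can be run with $b$ bits and has efficiency at least $\rho_\kappa$ over $\Theta_\kappa$. On the part of $\Theta_\kappa$ where $\Sigma_1=\dots=\Sigma_k$, it has efficiency one.*
3. *If $\kappa$ is fixed, $b\gg p$ and $kb\gg p^2$, the weighted test can be run with $b$ bits and has efficiency one over $\Theta_\kappa$.*

The whitened test loses power because the vectors $\Sigma_l^{-1/2}(\mu-\mu_0)$ need not be parallel. The inequality of Kantorovich (1948) limits this loss. One might hope to do better by sending many vectors or a nonlinear code. The next section shows that, for $k\to\infty$, this cannot succeed with $o(p^2)$ bits.

## 3. A Bound on the Power of All One-Round Tests

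### 3.1 The main result

**Theorem 2.** *Fix $\kappa>1$ and $h>0$. Suppose that $kb=o(p^2)$, and that $k$ is either fixed or tends to infinity. Consider any sequence of $b$-bit tests whose maximal type I error over $\Theta_\kappa$ is at most $\alpha+o(1)$. Then there is an $h$-local sequence in $\Theta_\kappa$ along which the power is at most $\Phi(\bar eh-z_{1-\alpha})+o(1)$, where*
$$\bar e=\begin{cases}\rho_\kappa,&k\to\infty,\\[2pt] \big(k^{-1}+\rho_\kappa k^{-1/2}+\rho_\kappa^2\big)^{1/2}\le k^{-1/2}+\rho_\kappa,&k\text{ fixed}.\end{cases}$$
*This holds for every $m\ge1$, even if machine $l$ knows $\Sigma_l$.*

**Corollary 1.** *Assume (A1), with $\kappa>1$ fixed, $k\to\infty$ and $b\gg p$. Then $e^*=\rho_\kappa$ if $kb\ll p^2$, and $e^*=1$ if $kb\gg p^2$.*

**Corollary 2.** *Assume (A1), with $k$ fixed and $1\ll b\ll p^2$. If $\kappa=\kappa_p\to\infty$, however slowly, then $e^*=k^{-1/2}$, and the test (2.1) attains it.*

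*Proof.* Corollary 1 combines Theorems 1 and 2. For Corollary 2, the class $\Theta_{\kappa_p}$ eventually contains each fixed $\Theta_\kappa$. Hence $e^*\le k^{-1/2}+\rho_\kappa$ for every $\kappa$, and $\rho_\kappa\to0$ as $\kappa\to\infty$. Theorem 1(1) gives the reverse inequality. ∎

For example, $\rho_9=0.75$ and $\rho_{81}=0.36$. With $\kappa=81$ and many machines, subquadratic communication costs at least 64% of the sample in the worst case.

### 3.2 A least favourable example

In the example, each machine has variance $\kappa$ on its own random subspace $V$ and variance one on $V^\perp$. Under the alternative, the subspaces are tilted towards the signal.

Fix $k$, $\kappa>1$, $t>0$ and $0<\theta<a<1$. Put
$$d=\lfloor\theta p\rfloor,\qquad M=\Big\lfloor\frac{(a-\theta)p}{2(1-a)}\Big\rfloor,\qquad\tau^2=t\sqrt p.$$
Let $\sigma$ be the uniform probability on the unit sphere $\mathbb S\subset\mathbb R^p$. For a $d$-dimensional subspace $V$ with orthogonal projection $\Pi_V$, define
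$$\Sigma_V=I+(\kappa-1)\Pi_V,\qquad \ell_V(w)=\frac{|\Pi_Vw|^{2M}}{\int|\Pi_Vw'|^{2M}\,\sigma(dw')}.$$
For fixed $V$, this is a probability density in $w\in\mathbb S$. For fixed $w$, it is a probability density in $V$ with respect to the uniform law on subspaces.

Machine $l$ observes a pair $(V_l,Y_l)$.

- Under $P_0$, the pairs are independent, $V_l$ is uniform, and $Y_l\mid V_l\sim N(0,\Sigma_{V_l})$.
- Under $P_w$, the pairs are independent, $V_l$ has density $\ell_V(w)$, and $Y_l\mid V_l\sim N(\tau w,\Sigma_{V_l})$.
- Under $P_1$, one draws $w\sim\sigma$ and then samples from $P_w$.

Write $(\theta_1,\theta_2)=(\theta,1-\theta)$, $(a_1,a_2)=(a,1-a)$ and $(\kappa_1,\kappa_2)=(\kappa,1)$. Define
$$\lambda=\frac{t^2}2\sum_{i=1}^2\frac{a_i^2}{\kappa_i^2\theta_i},\qquad
\beta=t\sum_{i=1}^2\frac{a_i^2}{\kappa_i\theta_i},\qquad
\Gamma^2=k\lambda+\binom k2\beta^2. \tag{3.1}$$

**Proposition 1.** *Let $b=o(p^2)$, and let $\varphi$ be any $b$-bit test in this experiment with $E_0\varphi\le\alpha+o(1)$. Then $E_1\varphi\le\Phi(\Gamma-z_{1-\alpha})+o(1)$.*

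The term $k\lambda$ comes from the lengths of the vectors $\Pi_{V_l}Y_l$ and $\Pi_{V_l^\perp}Y_l$. The other term comes from their inner products across machines. The proposition shows that $o(p^2)$ further bits add no power to these statistics.

## 4. Discussion

Under (A1) and a common well-conditioned covariance, the loss found by Du and Zhao disappears once each machine sends a vector. Under unequal covariances and $k\to\infty$, a loss of exactly $\rho_\kappa$ remains until the total communication reaches the size of a matrix.

Several cases are left open. When $k$ and $\kappa$ are both fixed, (A1) holds and $p\ll b\ll p^2$, our bounds determine $e^*$ only within a factor $\sqrt3$. When $p/m$ has a positive limit, Theorem 2 still holds, but we do not claim that it is attained. We do not treat the window $kb\asymp p^2$, or protocols in which a machine hears from others before it speaks.

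## 5. Appendix

Constants $c,C>0$ may depend on the fixed parameters and may change between lines. Inequalities are asserted for large $p$. We use the convention $(x/0)^0=1$.

### 5.1 Proof of Theorem 1

It suffices to consider an arbitrary parameter sequence with $n\Delta=O(\sqrt p)$. This includes all null sequences.

**Part (1).** Put $x=\sqrt m(\mu-\mu_0)$. Then $T_l^2$ is distributed as $(m-1)\chi_p^2(x^\top\Sigma_l^{-1}x)/\chi^2_{m-p}$, with independent numerator and denominator. Replacing the denominator by $m-p-2$ changes $T_l^2$ by $O_P(p/\sqrt m)=o_P(\sqrt p)$. Hence
$$\widetilde T_l-x^\top\Sigma_l^{-1}x/\sqrt{2p}\Rightarrow N(0,1),$$
independently over $l$. The $\widetilde T_l$ are tight, so any $b\to\infty$ transmits them with error $o_P(1)$. Since $\sum_lx^\top\Sigma_l^{-1}x=n\Delta$, the claim follows.

**Parts (2) and (3).** Splitting each machine into a sufficiently slowly growing number of virtual machines preserves the assumptions and multiplies $n\Delta$ by $1-o(1)$. So assume $k\to\infty$.

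Take $\delta=\max\{p/b,1/p\}$ for the whitened test and $\delta=\max\{p/b,p^2/(kb),1/p\}$ for the weighted test. In the second case $(J+1)p\le3\sqrt\delta\,b$. Both tests therefore use $o(b)$ bits.

We use the standard bound for sample covariances of independent sub-Gaussian vectors (Vershynin, 2018, Chapter 4). With probability at least $1-2ke^{-p}$, it gives $\max_l\|\hat\Sigma_l-\Sigma_l\|\le C\sqrt{p/m}$. For the weighted test, it also gives
$$\Big\|\Omega^{-1}-\sum_l\hat\Sigma_l^{-1}\Big\|=k\,O_P\big(\delta^2+\sqrt{p/(kJ)}\big)=o_P(k).$$
Note that $k|x|^2\le\kappa n\Delta=O(\sqrt p)$. Only $e^{o(p)}$ vectors are sent, and on the first event each is too long with probability at most $e^{-cp}$. We may therefore ignore the replacement by zero.

Condition on the $\hat\Sigma_l$ and on $\Omega$, which are independent of the sample means. Then $v_l\sim N(R_lx,C_l)$ with $C_l=R_l\Sigma_lR_l$. For both tests, with probability tending to one,
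$$\|C_l\|\le C,\qquad\|\Omega\|\le C/k,\qquad\Big\|\Omega^{1/2}\sum_lC_l\,\Omega^{1/2}-I\Big\|\to0.$$
Given the $v_l$, the rounding errors are independent and centred, with covariance at most $\delta^2I$. Their contribution to $\sqrt{2p}\,W$ has second moment at most
$$C\delta^2\sum_lE\Big|\Omega\sum_{l'\ne l}v_{l'}\Big|^2+C\delta^4k^2\|\Omega\|_F^2=O(\delta^2p).$$
The diagonal sum $\sum_lv_l^\top\Omega v_l$ has mean $\operatorname{tr}(\Omega\sum_lC_l)+O(\sqrt p/k)$ and variance $O(p/k)$. The central limit theorem for the Gaussian quadratic form $|\Omega^{1/2}\sum_lv_l|^2$ now yields
$$W-\frac{|\Omega^{1/2}\sum_lR_lx|^2}{\sqrt{2p}}\Rightarrow N(0,1).$$
For the weighted test, the numerator is $(1+o(1))n\Delta$. The same is true for the whitened test when all $\Sigma_l$ are equal.

For the whitened test in general, the eigenvalues of all $R_l$ lie in an interval $[r_-,r_+]$ with $r_+/r_-\to\sqrt\kappa$. Thus $R_l^2+r_-r_+I\preceq(r_-+r_+)R_l$, and
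$$2\Big(r_-r_+k|x|^2\sum_l|R_lx|^2\Big)^{1/2}\le\sum_l|R_lx|^2+r_-r_+k|x|^2\le(r_-+r_+)\,|x|\,\Big|\sum_lR_lx\Big|.$$
Since $\sum_l|R_lx|^2=(1+o(1))n\Delta$, we obtain $k^{-1}|\sum_lR_lx|^2\ge(\rho_\kappa-o(1))n\Delta$. ∎

### 5.2 Proof of Proposition 1

We bound a truncated second moment of the likelihood ratio of the messages. Steps 1–3 control the spherical harmonics of degree $o(p)$. Step 4 removes the higher degrees, and Step 5 turns the moment bound into a power bound.

**Preliminaries.** Norms $\|\cdot\|_q$ refer to $\sigma$ or to $\sigma\otimes\sigma$. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, and let $f_j$ be the component of $f$ in $\mathcal H_j$. The dimension $N_j$ of $\mathcal H_j$ satisfies $N_j\ge((p-1)/j)^j$, and $N_j\sim p^j/j!$ for fixed $j$. For a function $K$ on $\mathbb S\times\mathbb S$, let $K_{jj'}$ be its component in $\mathcal H_j\otimes\mathcal H_{j'}$, and put $K_{\le D}=\sum_{j,j'\le D}K_{jj'}$.

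For a homogeneous polynomial $Q(\xi)$ on $\mathbb R^p$, let $\|Q\|_*$ be the Frobenius norm of its symmetric coefficient tensor. Then $\|Q_1Q_2\|_*\le\|Q_1\|_*\|Q_2\|_*$. Write $Q_A(\xi)=\xi^\top A\xi$. We use four standard facts.

**(F1)** For $q\ge2$, $\|\sum_j(q-1)^{-j/2}f_j\|_q\le\|f\|_2$ (Beckner, 1992). By tensorization, a polynomial $f$ on $\mathbb S\times\mathbb S$ of degrees at most $j$ and $j'$ satisfies $\|f\|_q\le(q-1)^{(j+j')/2}\|f\|_2$.

**(F2)** Let $c_{p,j}=p(p+2)\cdots(p+2j-2)/j!$. A harmonic homogeneous polynomial of degree $j$ satisfies $\|Q\|_*^2=c_{p,j}\|Q\|_2^2$. Let $\mathcal A_j$ be $c_{p,j}$ times the orthogonal projection of homogeneous polynomials of degree $j$ onto the harmonic ones. Then $\mathcal A_j$ annihilates multiples of $|\xi|^2$, satisfies $\|\mathcal A_jQ\|_2\le c_{p,j}^{1/2}\|Q\|_*$, and maps $\int\langle\xi,w\rangle^jf(w)\,\sigma(dw)$ to $f_j$.

**(F3)** For symmetric $A,A'$ of operator norm at most one and $|z|<1$,
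$$\sum_{i\ge0}4^{-i}\binom{2i}i\langle Q_A^i,Q_{A'}^i\rangle_*\,z^i=\det(I-zAA')^{-1/2}.$$
This is the formula for the inner product of two Gaussian functions in Fock space.

**(F4)** If $f$ is 1-Lipschitz on $SO(N)$ in the Frobenius norm and $N\ge3$, then $P(|f-Ef|>x)\le2e^{-cNx^2}$ under Haar measure (Meckes, 2019, Chapter 5).

Steps 1–4 concern one machine, with data $(V,Y)$ and a deterministic $b$-bit message $F=F(V,Y)$, where $1\le b=o(p^2)$. The likelihood ratio of the data is
$$L(w)=\ell_V(w)\exp\big(\tau w^\top\Sigma_V^{-1}Y-\tfrac12\tau^2w^\top\Sigma_V^{-1}w\big),\qquad\bar L=\int L\,d\sigma.$$
Let $V^{(1)}=V$ and $V^{(2)}=V^\perp$, with dimensions $d_1,d_2$. Put $u_i=\kappa_i^{-1/2}\Pi_{V^{(i)}}Y$ and $U=(u_1,u_2)$. Let $\mathcal E$ be the plane spanned by $u_1,u_2$, and let $\nu=\Pi_{\mathcal E}w$. Define
$$\phi=E_0(L\mid F),\qquad\phi^+=E_0(L\mid U,F),\qquad\phi^\circ=E_0(L\mid U),$$
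$$K(w,w')=E_0\,\phi(w)\phi(w').$$

#### Step 1. Moments of the local likelihood

**Lemma 1.** *Let $\zeta_r=\int|\nu|^rL\,d\sigma$. Then $E_0\bar L^3\le C$, and*
$$\frac{p^r}{r!}E_0\zeta_r^2\le C\Big\{\frac{C(\sqrt p+r)}r\Big\}^r\qquad(0\le r\le cp). \tag{5.1}$$
*For fixed $r$, $\limsup p^{r/2}E_0\zeta_r^2\le e^\lambda\beta^r$.*

*Proof.* Under $\ell_V\sigma$, the variable $|\Pi_Vw|^2$ has law $\mathrm{Beta}(d/2+M,(p-d)/2)$ and tends to $a$ in probability. The directions of the two components of $w$ are uniform, and independent of each other and of the lengths.

Integrating over $Y$ gives, for an integer $q$,
$$E_0\bar L^q=E\exp\Big(\tau^2\sum_{i<i'\le q}w_i^\top\Sigma_V^{-1}w_{i'}\Big),$$
where the $w_i$ are independent with law $\ell_V\sigma$. Each term $\tau^2w_i^\top\Sigma_V^{-1}w_{i'}$ is sub-Gaussian with a bounded constant, and converges in law to $N(0,2\lambda)$. Hölder's inequality gives $E_0\bar L^3\le C$, and uniform integrability gives $E_0\bar L^2\to e^\lambda$.

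Now work under $P_1$ and condition on $(w,V)$. The vector $u_i$ has identity covariance in $V^{(i)}$ and mean $\tau\kappa_i^{-1/2}\Pi_{V^{(i)}}w$. Therefore, in probability,
$$p^{1/4}\langle w,u_i/|u_i|\rangle\to\gamma_i:=a_i\sqrt{t/(\kappa_i\theta_i)},\qquad\sqrt p\,|\nu|^2\to\gamma_1^2+\gamma_2^2=\beta. \tag{5.2}$$
Also $\langle w,u_i\rangle^2/|u_i|^2\le(\tau+|g|)^2/\chi^2_{d_i-1}$, where $g$ is standard normal and independent of the denominator. Hence $E_1|\nu|^{4r}\le\{C(\sqrt p+r)/p\}^{2r}$ for $r\le cp$.

By the Cauchy–Schwarz inequality,
$$E_0\zeta_r^2\le E_1(\bar L|\nu|^{2r})\le(E_0\bar L^3)^{1/2}(E_1|\nu|^{4r})^{1/2}.$$
This proves (5.1). For fixed $r$, the variable $(\sqrt p|\nu|^2)^r$ tends to $\beta^r$ in $L^2(P_1)$. Since $E_1\bar L\to e^\lambda$ and $E_1\bar L^2\le C$, the middle term is $(e^\lambda\beta^r+o(1))p^{-r/2}$. ∎

#### Step 2. What a message reveals about the subspace

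Let $V'=V\cap\mathcal E^\perp$ and $V''=V^\perp\cap\mathcal E^\perp$. Under $P_0$ and given $U$, rotation invariance makes $V'$ a uniform $(d-1)$-dimensional subspace of $\mathcal E^\perp$. The message is then a function of $V'$. Put
$$A=\Pi_{V'}-\frac{d-1}{p-2}\,\Pi_{\mathcal E^\perp},$$
so that $\|A\|\le1$ and $E_0(A\mid U)=0$.

**Lemma 2.** *For $i\le p$, $\|Q_A^i\|_*^2\le(6p/i)^i$. For fixed $\epsilon\in(0,1/2]$ and all $i\le\epsilon^2p$,*
$$E_0\big[\|E_0(Q_A^i\mid U,F)\|_*^2\,\big|\,U\big]\le(6\epsilon p/i)^i.$$

*Proof.* Let $i\ge1$. Expand the logarithm of the determinant in (F3), and apply Cauchy's estimate on the circle $|z|=R\le1/2$. Since $\binom{2i}i\ge2^i$,
$$|\langle Q_A^i,Q_{A'}^i\rangle_*|\le(2/R)^i\exp\big(\tfrac12R|\operatorname{tr}AA'|+\tfrac12pR^2\big).$$
With $R=i/(2p)$, this is at most $(6p/i)^i$ for all $A,A'$. If $|\operatorname{tr}AA'|\le\epsilon p$ and $i\le\epsilon^2p$, the choice $R=i/(\epsilon p)$ gives $(2e\epsilon p/i)^i$.

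The conditional expectation in the lemma equals $E[\langle Q_A^i,Q_{A'}^i\rangle_*\mid U]$, where $A,A'$ are conditionally independent copies given $(U,F)$. For fixed $A'$, the quantity $\operatorname{tr}AA'$ has mean zero and is $2\sqrt p$-Lipschitz in the rotation that defines $V'$. By (F4), it exceeds $\epsilon p$ in absolute value with probability at most $2e^{-c\epsilon^2p^2}$.

Conditioning on a message of probability $\pi$ multiplies this bound by at most $1/\pi$. Averaging over the messages gives
$$P(|\operatorname{tr}AA'|>\epsilon p\mid U)\le2^{b+1}e^{-c\epsilon^2p^2}.$$
Since $b=o(p^2)$ and $(6p/i)^i\le e^{Cp}$, this event contributes $o(1)$, uniformly in $i$. As $2e<6$ and $\epsilon p/i\ge1$, the lemma follows. ∎

**Lemma 3.**

1. *$E_0\|L_j\|_2^2\le C(Cp/j)^{j/2}$ for $j\le cp$.*
2. *For each $\epsilon>0$ there are $\eta,C_\epsilon>0$ such that $E_0\|\phi_j^+\|_2^2\le C_\epsilon(\epsilon p/j)^{j/2}$ for $j\le\eta p$.*
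3. *For fixed $j$, $E_0\|\phi_j^+-\phi_j^\circ\|_2^2=o(p^{j/2})$ and $\limsup p^{-j/2}E_0\|\phi_j^\circ\|_2^2\le e^\lambda\beta^j/j!$.*

*Proof.* Write $w=\nu+w'+w''$ with $w'\in V'$ and $w''\in V''$. The likelihood $L(w)$ is a function of $(U,\nu,|w'|,|w''|)$. Average over the directions of $w'$ and $w''$. This expresses $\int\langle\xi,w\rangle^jL\,d\sigma$ as a sum, over $r+2i_1+2i_2=j$, of the terms
$$\frac{j!}{r!\,(2i_1)!\,(2i_2)!}\;\prod_{e=1}^2\frac{(2i_e-1)!!}{(d_e-1)(d_e+1)\cdots(d_e+2i_e-3)}\;
B_{r,i_1,i_2}\;Q_{\Pi_{V'}}^{i_1}Q_{\Pi_{V''}}^{i_2},$$
where empty products equal one and
$$B_{r,i_1,i_2}(\xi)=\int\langle\xi,\nu\rangle^r|w'|^{2i_1}|w''|^{2i_2}L\,d\sigma.$$
This last polynomial depends only on $U$, and its norm is at most $\zeta_r$. Put $i=i_1+i_2$. Since $(2i_e-1)!!\le\sqrt{(2i_e)!}$, the numerical factor is at most $3^{j/2}\sqrt{j!/r!}\,(cp)^{-i}$.

Modulo $|\xi|^2$, each of $Q_{\Pi_{V'}}$ and $Q_{\Pi_{V''}}$ has the form $\pm Q_A-c'Q_{\Pi_{\mathcal E}}$ with $0\le c'\le1$. Moreover $\|Q_{\Pi_{\mathcal E}}\|_*=\sqrt2$. Expand these products and apply $\mathcal A_j$, using $c_{p,j}\le(3p)^j/j!$.

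We obtain $L_j=\sum_{r+2i=j}L_{j,i}$. For any $\sigma$-field $\mathcal G$ for which $U$ is measurable, the pieces satisfy
$$\|E_0(L_{j,i}\mid\mathcal G)\|_2^2\le C^j\,\frac{p^r}{r!}\,\zeta_r^2\sum_{i'=0}^i\|E_0(Q_A^{i'}\mid\mathcal G)\|_*^2. \tag{5.3}$$
The piece $L_{j,0}$ depends only on $U$, and $\|L_{j,0}\|_2^2\le c_{p,j}\zeta_j^2$.

The variable $\zeta_r$ depends only on $U$, and both bounds in Lemma 2 increase with $i$ in their ranges. So we may take expectations in (5.3) by first conditioning on $U$. For $r\ge1$, the right side of (5.1) equals
$$C(p/r)^{r/2}\big\{C\big(r^{-1/2}+\sqrt{r/p}\big)\big\}^r.$$
This is at most $C(Cp/r)^{r/2}$ for $r\le cp$. It is at most $C_\epsilon(\epsilon p/r)^{r/2}$ for $r\le\eta p$, if $\eta$ is small enough. Finally, $r^r(2i)^{2i}\ge(j/2)^j$ by convexity.

Part (1) follows by taking $\mathcal G$ to be generated by all the data. Part (2) follows by taking $\mathcal G$ to be generated by $(U,F)$ and renaming $\epsilon$.

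For part (3), fix $j$ and $i\ge1$. Then
$$E_0\|E_0(L_{j,i}\mid U,F)\|_2^2\le C_j\,p^{r/2}(\epsilon p)^i,$$
with $C_j$ independent of $\epsilon$. This is therefore $o(p^{j/2})$. By Jensen's inequality, the same holds when conditioning on $U$ alone. The remaining piece $L_{j,0}$ is common to $\phi_j^+$ and $\phi_j^\circ$, and Lemma 1 bounds it. ∎

#### Step 3. The low-degree part of the kernel

**Lemma 4.** *Let $D\to\infty$ with $D=o(p)$. For every fixed $q\ge2$,*
$$\|K_{jj'}\|_q\le C_q2^{-j-j'}\qquad(j,j'\le D). \tag{5.4}$$
*If $K^1,\dots,K^k$ are the kernels of the $k$ machines, then*
$$\limsup\iint\prod_{l=1}^kK^l_{\le D}\,d\sigma\,d\sigma\le e^{\Gamma^2}. \tag{5.5}$$

*Proof.* The form $f\mapsto E_0\langle L,f\rangle^2$ is rotation invariant, and $\mathcal H_j$ is irreducible. Hence, for $f\in\mathcal H_j$,
$$E_0\langle\phi,f\rangle^2\le E_0\langle L,f\rangle^2=\|f\|_2^2\,E_0\|L_j\|_2^2/N_j.$$
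This bounds the operator norm of the positive semidefinite kernel $K_{jj}$. Its trace is $E_0\|\phi_j\|_2^2\le E_0\|\phi_j^+\|_2^2$. Lemma 3 therefore gives
$$\|K_{jj}\|_2^2\le\frac{E_0\|L_j\|_2^2\;E_0\|\phi_j^+\|_2^2}{N_j}\le C_\epsilon(C\sqrt\epsilon)^j. \tag{5.6}$$
Let $\phi'$ be an independent copy of $\phi$. Then
$$\|K_{jj'}\|_2^2=E\langle\phi_j,\phi_j'\rangle\langle\phi_{j'},\phi_{j'}'\rangle\le\|K_{jj}\|_2\|K_{j'j'}\|_2.$$
Choose $\epsilon$ small in terms of $q$ and apply (F1). This proves (5.4).

By (5.4) and Hölder's inequality, it suffices to prove (5.5) with $D$ replaced by an arbitrary fixed $D_0$. Let $K^+$ and $K^\circ$ be the kernels of $\phi^+$ and $\phi^\circ$. Then $0\preceq K\preceq K^+$. By the Schur product theorem, replacing each $K^l$ by the corresponding $K^+$ cannot decrease the integral.

The difference $K^+-K^\circ$ is the kernel of $\phi^+-\phi^\circ$, and is dominated by $K^+$. Repeating (5.6) with Lemma 3(3) shows that each of its fixed blocks tends to zero in $L^2$, hence in every $L^q$. It remains to bound $\iint(K^\circ_{\le D_0})^k$.

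The kernel $K^\circ$ is rotation invariant. Let $G_j$ be the orthonormal polynomials for the law of $\langle w,w'\rangle$, with positive leading coefficients. The addition formula gives
$$K^\circ_{\le D_0}(w,w')=\sum_{j\le D_0}\frac{E_0\|\phi_j^\circ\|_2^2}{\sqrt{N_j}}\,G_j(\langle w,w'\rangle).$$
By Lemma 3(3), the $j$th coefficient lies between $0$ and $e^\lambda\beta^j/\sqrt{j!}+o(1)$.

All moments of $\sqrt p\langle w,w'\rangle$ converge to those of a standard normal variable $g$. Hence $\iint\prod_lG_{j_l}$ tends to $E\prod_l\{\mathrm{He}_{j_l}(g)/\sqrt{j_l!}\}$, where $\mathrm{He}_j$ is the Hermite polynomial. These limits are nonnegative by Wick's formula. Thus the upper limit of the integral is at most
$$e^{k\lambda}E\Big(\sum_{j\ge0}\frac{\beta^j\mathrm{He}_j(g)}{j!}\Big)^k=e^{k\lambda}Ee^{k\beta g-k\beta^2/2}=e^{\Gamma^2}.\qquad∎$$

#### Step 4. Removing the high degrees

**Lemma 5.** *Let $\sqrt b+p^{3/4}\ll s\ll p$, and let $D=2\lceil C_0s\rceil$ for a large constant $C_0$. There is a function $\phi^{(s)}$ of the message and of $w$ such that*
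$$0\le\phi^{(s)}\le\min(\phi,e^{2s}),\qquad E_0\|\phi-\phi^{(s)}\|_1\le e^{-cs},\qquad\Big\|\sum_{j>D}\phi^{(s)}_j\Big\|_2\le e^{-3s}.$$

*Proof.* Represent $Y=y+\sqrt{\kappa-1}\,\Pi_Vz$. Here $y,z,V$ are independent, $z\sim N(0,I)$, and $y$ is $N(0,I)$ under $P_0$ and $N(\tau w,I)$ under $P_w$. Put $e_y(w)=\exp(\tau\langle w,y\rangle-\tau^2/2)$.

Let $\omega$ be uniform on $\mathbb S\cap V$. Under $P_0$ and given $(y,z)$, its law is $\sigma$, and $F$ is a function of $V$. Let $\chi$ be the density of $\omega$ with respect to $\sigma$, given $(y,z,F)$.

Let $T$ be the Markov operator on $\mathbb S$ with kernel proportional to $\langle w,\omega\rangle^{2M}$. The average of this kernel over $\omega\in\mathbb S\cap V$ is $\ell_V(w)$. Therefore
$$\phi=E_0(e_y\,T\chi\mid F).$$
By the Funk–Hecke formula, $T$ vanishes on odd harmonics and has eigenvalue $\prod_{r=0}^{i-1}(M-r)/(M+p/2+r)$ on $\mathcal H_{2i}$. So its norm on $\mathcal H_j$ is at most $e^{-cj}$.

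We claim that, for every $(y,z)$,
$$P_0\{\chi(\omega)>e^s\mid y,z\}\le e^{-cs}. \tag{5.7}$$
For each message value $f$, the set $B_f=\{\chi>e^s\}$ has $\sigma(B_f)\le e^{-s}$. Let $N=\lceil\sqrt b\rceil$, so that $N\le d/4$. Given $V$, draw independent copies $\omega_1,\dots,\omega_N$ of $\omega$. Let $\mathcal V\le1$ be the volume of the parallelepiped that they span.

The Gram matrix of $N$ uniform unit vectors in $\mathbb R^d$ has density proportional to $\det^{(d-N-1)/2}$. Comparing dimensions $d$ and $p$, and using rotation invariance, gives the Blaschke–Petkantschin identity
$$E\big[\mathcal V^{p-d}H(\omega_1,\dots,\omega_N)\big]=E[\mathcal V^{p-d}]\int H\,d\sigma^{\otimes N}\qquad(H\ge0).$$
With $v=e^{-sN/(2p)}$, it follows that
$$P(\omega_1,\dots,\omega_N\in B_F)\le P(\mathcal V<v)+v^{-p}\,2^be^{-sN}.$$

The variable $\mathcal V^2$ is a product of independent $\mathrm{Beta}((d-i)/2,i/2)$ variables, for $1\le i<N$. With $u=\lfloor d/8\rfloor$, the moment of order $-u$ of the $i$th factor is
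$$\prod_{r=1}^u\frac{d/2-r}{(d-i)/2-r}\le(1+2i/d)^u\le e^{i/4}.$$
Hence $P(\mathcal V<v)\le\exp(-sNu/p+N^2/8)$. Since $b\le N^2\ll sN$, we get $P(\omega_1,\dots,\omega_N\in B_F)\le e^{-csN}$. By Jensen's inequality, this probability is at least $P(\omega\in B_F)^N$. This proves (5.7).

Now put $\tilde\chi=\chi1\{\chi\le e^s\}$ and define
$$\phi^{(s)}=E_0\big(1\{|y|\le2\sqrt p\}\,e_y\,T\tilde\chi\mid F\big).$$
When $|y|\le2\sqrt p$, we have $e_y\le e^{2\tau\sqrt p}=e^{o(s)}$. This gives the first assertion. By (5.7),
$$E_0\|\phi-\phi^{(s)}\|_1\le P_1(|y|>2\sqrt p)+e^{o(s)}e^{-cs},$$
which gives the second.

For the third, let $|y|\le2\sqrt p$. The Taylor polynomial of $e_y$ of degree $D/2$ has uniform error at most $2^{-D/2}e^{4\tau\sqrt p}$. The function $T\tilde\chi$ is within $e^{s-cD/2}$ in $L^2$ of its part of degree at most $D/2$, and that part has norm at most $e^s$. So for large $C_0$, the product $e_yT\tilde\chi$ is within $e^{-3s}$ of a polynomial of degree at most $D$. Conditional expectation preserves this property. ∎

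**Lemma 6.** *With $s$ and $D$ as in Lemma 5, $\|K-K_{\le D}\|_1\le Ce^{-cs}$.*

*Proof.* Let $K^{(s)}$ be the kernel of $\phi^{(s)}$, and put $R=K-K^{(s)}$. Then $0\le R\le K$ pointwise. With $\bar\phi=\int\phi\,d\sigma$, we have $\|\phi-\phi^{(s)}\|_1\le\bar\phi$. Lemmas 1 and 5 give a constant $c_1>0$ such that
$$\|R\|_1\le2E_0\big(\bar\phi\,\|\phi-\phi^{(s)}\|_1\big)\le2(E_0\bar\phi^3)^{1/2}\big(E_0\|\phi-\phi^{(s)}\|_1\big)^{1/2}\le Ce^{-c_1s}.$$
Lemma 5 also gives $\|K^{(s)}-K^{(s)}_{\le D}\|_2\le2e^{-s}$.

For any $f$ on $\mathbb S\times\mathbb S$ with $|f|\le1$,
$$\langle K-K_{\le D},f\rangle=\langle K^{(s)}-K^{(s)}_{\le D},f\rangle+\langle R,f\rangle-\langle R,f_{\le D}\rangle.$$
The first two terms are exponentially small in $s$. For the third, note that $(f_{\le D})^2$ has degree at most $2D$ in each variable. Let $q'$ be the exponent conjugate to $q$. By (5.4), applied with $2D$, and by (F1),
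$$\begin{aligned}\langle R,f_{\le D}\rangle^2&\le\|R\|_1\,\langle K,(f_{\le D})^2\rangle=\|R\|_1\,\langle K_{\le2D},(f_{\le D})^2\rangle\\
&\le\|R\|_1\,\|K_{\le2D}\|_q\,\|f_{\le D}\|_{2q'}^2\le C_qe^{-c_1s}(2q'-1)^{2D}.\end{aligned}$$
Since $D=O(s)$, a large fixed $q$ makes the last factor at most $e^{c_1s/2}$. Taking the supremum over $f$ completes the proof. ∎

#### Step 5. From the second moment to the power

We first construct a statistic with asymptotic shift $\Gamma$. For machine $l$, with $\gamma_i$ as in (5.2), define the unit vector
$$e_l=\beta^{-1/2}\sum_{i=1}^2\gamma_i\,u_{li}/|u_{li}|.$$
Consider the $2k+\binom k2$ statistics
$$\frac{|u_{li}|^2-d_i}{\sqrt{2d_i}},\qquad\sqrt p\,\langle e_l,e_{l'}\rangle\quad(l<l').$$
Under $P_0$, the $e_l$ are independent and uniform, and independent of the lengths. So these statistics converge jointly to independent standard normal variables.

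Under $P_w$, the directions of the parts of the $e_l$ orthogonal to $w$ are independent and uniform. They are also independent of the lengths and of the $\langle e_l,w\rangle$. By (5.2), $p^{1/4}\langle e_l,w\rangle\to\sqrt\beta$. So the statistics converge to independent normal variables with unit variance, and with means $ta_i/(\kappa_i\sqrt{2\theta_i})$ and $\beta$ respectively. The squares of these means sum to $\Gamma^2$. A fixed linear combination $S$ therefore satisfies
$$S\Rightarrow N(0,1)\text{ under }P_0,\qquad S\Rightarrow N(\Gamma,1)\text{ under }P_1.$$

Take any sequence of deterministic messages. Append to each message the vectors $u_{l1},u_{l2}$, rounded to mesh $p^{-2}$, whenever their lengths are at most $2\sqrt p$. This can only help the hub, and it costs $O(p\log p)=o(p^2)$ bits. After a change of size $o_P(1)$, the statistic $S$ is a function of the messages.

The likelihood ratio of the messages is $Z=\int\prod_l\phi^l\,d\sigma$, where $\phi^l$ belongs to machine $l$. Choose
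$$\sqrt b+p^{3/4}\ll s_1\ll s_2\ll p.$$
Define $\widetilde Z$ by replacing each $\phi^l$ with its truncation at level $s_1$. Then $\widetilde Z\le Z$. The machines are independent under $P_0$ and $E_0\phi^l(w)=1$, so Lemma 5 gives $E_0(Z-\widetilde Z)\le ke^{-cs_1}$.

Let $D=2\lceil C_0s_2\rceil$. By Lemma 5 at level $s_1$ and Lemma 6 at level $s_2$,
$$E_0\widetilde Z^2\le\iint\prod_l\min(K^l,e^{4s_1})\le\iint\prod_l(K^l_{\le D})_++Ce^{4ks_1-cs_2}.$$
The last term tends to zero. Since $K^l\ge0$, Lemma 6 shows that the negative part of $K^l_{\le D}$ tends to zero in $L^1$. It is bounded in $L^{2k}$ by (5.4), so it tends to zero in $L^k$. We may thus replace $(K^l_{\le D})_+$ by $K^l_{\le D}$, and (5.5) gives
$$\limsup E_0\widetilde Z^2\le e^{\Gamma^2}.$$

Let $\Lambda(x)=e^{\Gamma x-\Gamma^2/2}$, let $f=\min(\Lambda,C')$ for a constant $C'$, and let $g$ be standard normal. Then
$$E_0\widetilde Zf(S)=E_1f(S)+o(1)\to E\Lambda(g)f(g).$$
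Since $E\Lambda(g)^2=e^{\Gamma^2}$, it follows that
$$\limsup E_0\{\widetilde Z-f(S)\}^2\le E\{\Lambda(g)-f(g)\}^2.$$
The right side tends to zero as $C'\to\infty$. With $c_\alpha=\Lambda(z_{1-\alpha})$, we conclude that
$$\limsup E_0(Z-c_\alpha)_+\le E\{\Lambda(g)-c_\alpha\}_+=\Phi(\Gamma-z_{1-\alpha})-c_\alpha\alpha.$$

Every test based on these messages satisfies $E_1\varphi-c_\alpha E_0\varphi\le E_0(Z-c_\alpha)_+$. The last display holds for every sequence of deterministic messages, so it holds uniformly over them. Averaging over the seed proves the proposition. ∎

### 5.3 Proof of Theorem 2

**Fixed $k$.** Set $\Sigma_l=\Sigma_{V_l}$. Take $\mu=\mu_0$ under $P_0$, and $\mu=\mu_0+\tau w/\sqrt m$ under $P_1$. Given $\Sigma_l$, the vector $Y_l=\sqrt m(\bar X_l-\mu_0)$ is sufficient, so a machine can simulate its sample from $(V_l,Y_l)$. Hence Proposition 1 applies to the given tests, even if machine $l$ knows $\Sigma_l$.

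Under $P_1$, in probability,
$$\frac{n\Delta}{\sqrt{2p}}\to\frac{kt}{\sqrt2}\sum_{i=1}^2\frac{a_i}{\kappa_i}.$$
Choose $t$ so that this limit is $h$. Then there are $\epsilon_p\to0$ such that $|n\Delta/\sqrt{2p}-h|\le\epsilon_p$ has prior probability tending to one. Some parameter in this set has power at most $\Phi(\Gamma-z_{1-\alpha})+o(1)$.

It remains to choose $\theta$ and $a$. For $1\le v\le2\sqrt\kappa$, take
$$\theta=\frac1{1+v^2},\qquad a=\frac{\sqrt\kappa}{\sqrt\kappa+v}.$$
Then $a>\theta$, because $v\sqrt\kappa>1$. Substitution in (3.1) gives
$$\frac{\Gamma^2}{h^2}=\frac1k\Big\{1+\frac{(\sqrt\kappa-v)^2}{(1+v\sqrt\kappa)^2}\Big\}+\frac{k-1}k\Big\{\frac{2\sqrt\kappa\,(1+v^2)}{(\sqrt\kappa+v)(1+v\sqrt\kappa)}\Big\}^2.$$
We have $|\sqrt\kappa-v|\le\sqrt\kappa$ and $(\sqrt\kappa+v)(1+v\sqrt\kappa)\ge v(1+\sqrt\kappa)^2$. Therefore
$$\frac{\Gamma^2}{h^2}\le\frac1k+\frac1{kv^2}+\frac{\rho_\kappa^2}4\,(v^2+2+v^{-2}).$$
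Take $v^2=\max\{1,2/(\rho_\kappa\sqrt k)\}$. This is allowed because $2/\rho_\kappa\le2\sqrt\kappa$. The second term is then at most $\rho_\kappa/(2\sqrt k)$, and the third is at most $\rho_\kappa^2+\rho_\kappa/(2\sqrt k)$. So $\Gamma\le\bar eh$.

**Growing $k$.** Fix an integer $k_0$, and divide the machines into $k_0$ groups whose sizes differ by at most one. Let $k_1=\lceil k/k_0\rceil$, and give all machines in a group the same covariance matrix.

One machine with $k_1m$ observations can simulate a whole group, using at most $k_1b=o(p^2)$ bits. The values of $n\Delta$ in the two problems have ratio $1+o(1)$, uniformly in the parameters. The fixed case, applied with $k_0$ machines, thus gives an $h$-local sequence with power at most
$$\Phi\{(\rho_\kappa+k_0^{-1/2})h-z_{1-\alpha}\}+o(1).$$
Since $k_0$ is arbitrary, a diagonal choice of parameters gives the bound with $\bar e=\rho_\kappa$. ∎
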